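# A CLOSED-FORM PROOF OF THE BROWN–LOW BOUND FOR NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the lower bound of Brown and Low on the minimax squared error for estimating a regression function at a point. The setting is theirs: equally spaced design points, standard normal errors, and a quadratic bound on the Taylor remainder at the center of the design. Their asymptotic constant, 0.361, comes from the numerical solution of a differential equation. With a different one-parameter subfamily it is enough to complete a square. The resulting bound holds for every sample size, and its asymptotic constant is $6^{4/5}/(2+\sqrt{6/\pi})^2>0.366$.

*AMS 2020 subject classifications.* Primary 62C20; secondary 62G08.

*Key words and phrases.* Information inequality, van Trees inequality, minimax risk, nonparametric regression.

## 0. Introduction

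Brown and Low (1991) use the information inequality to bound minimax risks under quadratic loss. After three parametric examples they reach their principal result, numbered (4.14), which is the subject of this paper. It concerns the minimax risk $M_n$ for estimating $f(0)$ from $n$ equally spaced observations on $(-1/2,1/2)$ with standard normal errors, when $f(y)$ is within $By^2/2$ of its tangent line at $0$. It states that

$$M^*:=\liminf_{n\to\infty}\frac{n^{4/5}}{B^{2/5}}M_n\ge 0.361. \tag{0.1}$$

The interest lies in the constant. The hardest-linear-family method of Donoho and Liu (1989) gives about 0.352, and Brown and Low do better by using a subfamily which is not linear. They join a linear family to a curved one, rescale, and pass to a limiting nonlinear differential equation for the bias. They then determine numerically when this equation has a solution on the whole line, and search over the point at which the families are joined.

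One can avoid a differential equation by averaging the information inequality, as in the van Trees inequality and its weighted versions. [See Borovkov and Sakhanenko (1980), Bobrovsky, Mayer-Wolf and Zakai (1987), Brown and Gajek (1990) and Gill and Levit (1995).] The closest work of this kind is Young (2026), who treats random designs and Hölder classes. He uses a linear family and optimizes an expression involving a hypergeometric function. For smoothness two his constant, in the normalization of (0.1), is about 0.318. I know of no earlier argument which reaches 0.361 without numerical analysis.

The proof below takes the idea of a curved subfamily from Brown and Low. Its averaged inequality, proved in Section 1, is a version of Young's Theorem 2 with a normal weight on the whole line. The new ingredient is the subfamily of Section 2. Its information is bounded by an affine function of the absolute value of the parameter, so that the average can be done by hand.

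## 1. An inequality for Gaussian curves

Let $X$ be normal in $\mathbb R^n$ with identity covariance and mean $\mu(a)$, where $\mu:\mathbb R\to\mathbb R^n$ is continuously differentiable. The score $S_a=\langle\mu'(a),X-\mu(a)\rangle$ has mean $0$ and variance $I(a)=\|\mu'(a)\|^2$.

**LEMMA.** *Let $r,c>0$ and let $\varphi$ be the $N(0,1/c)$ density. If an estimator $\delta$ satisfies $E_a(\delta-ra)^2\le R<\infty$ for all real $a$, then*

$$r\le\sqrt R\int\sqrt{I(a)+c^2a^2}\;\varphi(a)\,da. \tag{1.1}$$

PROOF. Let $b(a)=E_a\delta-ra$. This function is continuously differentiable, and may be differentiated under the integral sign. [For $a$ in a bounded interval, $dP_a/dP_0$ and its derivative in $a$ are bounded by some $Ce^{C\|x\|}$, and $E_0|\delta|e^{C\|X\|}<\infty$ because $E_0\delta^2<\infty$.] Thus $r+b'(a)=E_a[\delta S_a]$. Since $E_aS_a=0$, the Cauchy–Schwarz inequality gives

$$r+b'(a)-ca\,b(a)=E_a\big[(\delta-ra)(S_a-ca)\big]\le\sqrt R\,\sqrt{I(a)+c^2a^2}.$$

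Multiply by $\varphi(a)$, integrate over $[-T,T]$ and let $T\to\infty$. The terms containing $b$ disappear, because $(b'-ca\,b)\varphi=(b\varphi)'$ and $|b|\le\sqrt R$. ∎

## 2. Nonparametric regression

Let $X_i\sim N(f(y_i),1)$ be independent, where $y_i=-1/2+i/(n+1)$ for $i=1,\dots,n$. Let $\mathcal F$ be the class of functions on $(-1/2,1/2)$ which are differentiable at $0$ and satisfy

$$|f(y)-f(0)-f'(0)y|\le By^2/2.$$

Put $M_n=\inf_\delta\sup_{f\in\mathcal F}E_f(\delta-f(0))^2$, the infimum being over all estimators.

**THEOREM.** *For every $n\ge1$ and $B>0$,*

$$M_n\ge\frac{r^2}{\big(2+\sqrt{6/\pi}+r\big)^2},\qquad\text{where }r=B^{1/5}\Big(\frac6{n+1}\Big)^{2/5}. \tag{2.1}$$

*Consequently, for each fixed $B>0$,*

$$M^*\ge\frac{6^{4/5}}{\big(2+\sqrt{6/\pi}\big)^2}>0.366. \tag{2.2}$$

PROOF. Put $w=\sqrt{r/B}$, so that $(n+1)r^2w=6$.

*The subfamily.* For $a\ge0$, let $F_a(t)$ be the area which remains when a corner is cut from an $a\times1$ rectangle:

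$$F_a(t)=\operatorname{area}\{(u,v)\in[0,a]\times[0,1]:u+v\ge|t|\}.$$

Set $F_{-a}=-F_a$, and for all real $a$ define $f_a(y)=rF_a(y/w)$. Then $f_a(0)=ra$. The part cut off lies in a triangle of area $t^2/2$, so

$$|f_a(y)-f_a(0)|\le\frac{ry^2}{2w^2}=\frac{By^2}{2}.$$

Hence $f_a'(0)=0$ and $f_a\in\mathcal F$ for every real $a$.

*Its information.* Slicing the rectangle at fixed $u$ gives

$$F_a(t)=\int_0^aK_u(t)\,du,\qquad K_u(t)=\min\{1,(1+|u|-|t|)^+\}.$$

In particular $\mu(a)=(f_a(y_i))_{i\le n}$ is continuously differentiable. The graph of $K_a$ is a trapezoid of height 1, with a top of length $2|a|$ and two ramps of width 1. Therefore $\int K_a^2(t)\,dt=2|a|+2/3$.

For $0<s<1$ the set $\{y:K_a^2(y/w)>s\}$ is an interval, and an interval of length $\ell$ contains at most $1+(n+1)\ell$ design points. Integrating this count over $s$ yields

$$I(a)=r^2\sum_{i=1}^nK_a^2(y_i/w)\le r^2\Big[1+(n+1)w\Big(2|a|+\frac23\Big)\Big]=r^2+4+12|a|. \tag{2.3}$$

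*Completing the square.* By (2.3),

$$\sqrt{I(a)+9a^2}\le\sqrt{r^2+(2+3|a|)^2}\le r+2+3|a|. \tag{2.4}$$

Let $\delta$ have maximum risk $R<\infty$ over $\mathcal F$, and apply the lemma with $c=3$. The mean of $3|a|$ under $N(0,1/3)$ is $\sqrt{6/\pi}$, so

$$r\le\sqrt R\,\big(r+2+\sqrt{6/\pi}\big).$$

This proves (2.1). As $n\to\infty$ we have $r\to0$ and $n^{4/5}B^{-2/5}r^2\to6^{4/5}$, which gives the first inequality in (2.2). For the second, note that $6^{4/5}>4.19$, $\sqrt{6/\pi}<1.383$ and $0.366\times3.383^2<4.19$. ∎

*Summary.* Inequality (2.2) contains (0.1), for the same model and the same class of functions. The square in (2.4) replaces both the differential equation and the search over families.

The two constructions can be compared through their derivatives in the parameter. For Brown and Low this derivative is a fixed truncated parabola when the parameter is small, and then changes abruptly to the indicator of a growing interval. Here it starts as a triangle and widens steadily into a trapezoid. Only the flat top grows, which is why the right side of (2.3) is affine in $|a|$.

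*Postscript.* The following two observations are not needed for the theorem.

First, (2.1) and (2.2) also hold for the smaller class of differentiable functions whose derivative is Lipschitz with constant $B$. Indeed, for $a\ge0$, slicing the rectangle along the lines $u+v=s$ gives

$$F_a(t)=a-\int_0^{|t|}\big(\min\{s,\,a,\,1,\,a+1-s\}\big)^+\,ds.$$

The integrand vanishes at $s=0$ and is Lipschitz with constant 1. Hence $F_a'$ is Lipschitz with constant 1, and $f_a'$ with constant $r/w^2=B$. The whole subfamily therefore lies in the smaller class.

Second, the bound may be compared with the risk of the familiar Epanechnikov estimator. This is the average of the $X_i$ with weights proportional to $(1-y_i^2/h^2)^+$, where $h=(15/(nB^2))^{1/5}$. The design is symmetric, so the linear term of $f$ contributes no bias. For fixed $B$ the absolute bias is thus at most $(1+o(1))Bh^2/10$, uniformly over $\mathcal F$, and the variance is asymptotic to $3/(5nh)$. It follows that

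$$\limsup_{n\to\infty}\frac{n^{4/5}}{B^{2/5}}M_n\le\frac34\,15^{-1/5}<0.437.$$

For both classes, then, the upper and lower asymptotic bounds differ by a factor of less than 1.2. The exact constant is not determined here.
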